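# A Short Proof of Exponential Concentration for Rényi Divergence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence estimates are most useful when they come with finite-sample guarantees. Singh and Póczos (2014a) gave such a guarantee, consisting of an exponential concentration inequality and a bias bound, for a kernel estimator of Rényi-$\alpha$ divergence between Hölder densities on $[0,1]^d$. We give a short, self-contained proof of both, for every dimension, smoothness and order $\alpha$. The concentration inequality needs only the original assumptions. The bias bound is false as originally stated: it needs a square-integrable kernel and clipping levels strictly outside the range of the densities. Neither condition restricts the densities, and we show by example that neither can be dropped.

## 1 Introduction

Many procedures in statistics and machine learning compare distributions that are known only through samples. Rényi-$\alpha$ divergences are a common means of comparison, and they include the Kullback–Leibler divergence as a limiting case. When many divergences are estimated at once, an exponential tail bound lets one control all the errors by a union bound.

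Singh and Póczos (2014a) studied the estimator that reflects the data in the faces of the unit cube, smooths with a kernel, clips the result, and substitutes it into the definition of the divergence. Their theorem says that this estimator has sub-Gaussian fluctuations of order $n^{-1/2}$ at every bandwidth $h$, and bias of order $h^\beta+h^{2\beta}+1/(nh^d)$. Most of their proof concerns the bias, especially near the boundary.

**Our main contribution** is a simpler proof, based on three observations.

1. One change of variables gives the mass, mean and second moment of the mirrored kernel. No decomposition of the cube into $3^d$ regions is needed.
2. Near the boundary, the density can be expanded *about a boundary point*, where its Taylor polynomial is constant and hence unaffected by reflection. The interior bias calculation then works everywhere. This replaces the inductive estimates on derivatives and the summation of Taylor terms.
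3. Jensen's inequality places the bias of the divergence between two averages of pointwise expectations. This handles the outer logarithm and replaces the two-variable Taylor expansion by a one-variable one.

We also correct the statement of the bias bound, as explained in Section 3.3.

### Organization

Section 2 reviews earlier proofs. Sections 3 and 4 give the setting and the estimator. Section 5 states the theorem, and Section 6 proves it. Section 7 gives the two counterexamples, which the proof does not use. Section 8 concludes.

## 2 Related Work

The closest work is Singh and Póczos (2014a), which extends the analysis of Liu, Lafferty and Wasserman (2012) of Shannon entropy for $d=\beta=2$. Singh and Póczos (2014b) give a streamlined treatment of general density functionals. However, it imports both the boundary bias lemma and the kernel mass lemma from the earlier paper, so a complete proof along that route still contains them.

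Two steps of the bias argument in Singh and Póczos (2014a) need repair. It moves an expectation past the logarithm without accounting for the error, and it uses the bias of the unclipped density estimate in place of that of the clipped one. The first step is harmless, but the second can change the rate (Section 7).

Reflection as a boundary correction is classical (Schuster, 1985; Gijbels and Mielniczuk, 1990). Pujol (2022, Proposition 5.2) bounds the bias of the mirrored estimator for $\beta\le2$ and nonnegative symmetric kernels by extending the density through reflection. Our change of variables uses the same extension. We need no smoothness of the extension, and we allow all $\beta$ and signed, asymmetric kernels.

Several other ingredients are standard. The interior kernel calculations follow Tsybakov (2009, Propositions 1.1 and 1.2), and the two uses of Jensen's inequality are familiar from the study of random partition functions. Our concentration step is the bounded-differences argument of Liu et al. and of Singh and Póczos, which goes back to the treatment of the $L_1$ error of kernel estimators by Devroye (1991). We claim no novelty for that step.

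For other estimators, Krishnamurthy et al. (2014) obtain faster rates by correcting the plug-in estimate, and Sreekumar and Kato (2025) derive deviation inequalities from a variational formula.

## 3 Problem and Assumptions

### 3.1 Notation

Let $\mathcal X=[0,1]^d$. Integrals without a stated domain are over $\mathcal X$. We use the usual multi-index notation $D^i$, $v^i$, $i!$, $|i|$, and write $t_+=\max(t,0)$. For $K:\mathbb R\to\mathbb R$, put $K^d(u)=\prod_{j=1}^dK(u_j)$. The letter $C$ denotes a constant that may change from line to line and depends only on $\alpha,\beta,d,L,\kappa_1,\kappa_2,\delta$ and $K$, introduced below.

### 3.2 Problem

Fix $\alpha\in(0,1)\cup(1,\infty)$. We observe $2n$ independent points $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, where $p,q$ are densities on $\mathcal X$. The target is

$$
D=D_\alpha(p\|q)=\frac1{\alpha-1}\log\int f(p(x),q(x))\,dx,\qquad f(s,t)=s^\alpha t^{1-\alpha}.
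$$

### 3.3 Assumptions

**Density Assumptions.** Fix $\beta,L>0$ and $r\ge1$, and let $\ell$ be the largest integer strictly below $\beta$. We assume that $0<\kappa_1\le p,q\le\kappa_2<\infty$ and

$$
|D^ip(y)-D^ip(z)|\le L\|y-z\|_r^{\beta-\ell}\qquad(|i|=\ell,\ \ y,z\in\mathcal X).
$$

We also assume that the derivatives of $p$ of orders $1,\dots,\ell$ tend to zero at $\partial\mathcal X$, where we define them by continuity. The same conditions apply to $q$.

**Kernel Assumptions.** The kernel $K$ is integrable, vanishes outside $[-1,1]$, and satisfies

$$
\int_{-1}^1K(u)\,du=1,\qquad \int_{-1}^1u^jK(u)\,du=0\quad(1\le j\le\ell).
$$

These are the assumptions of Singh and Póczos (2014a).

**Conditions for the Bias Bound.** For the bias bound only, we add:

- **(B1)** $\|K\|_2<\infty$.
- **(B2)** $\kappa_1+\delta\le p,q\le\kappa_2-\delta$ for some $\delta>0$.

Both are conditions on the design of the estimator. Condition (B1) holds for every bounded kernel, and the original proof uses it implicitly when it cites the standard variance bound for kernel estimators. Condition (B2) excludes no densities: if $0<a\le p,q\le b$, take $\kappa_1=a/2$, $\kappa_2=2b$ and $\delta=a/2$.

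## 4 Estimator

Let $\mathcal S$ be the set of $3^d$ maps $\sigma$ that send each coordinate $y_j$ to one of $-y_j$, $y_j$, $2-y_j$. For a bandwidth $h\in(0,1)$ and a function $k$ on $\mathbb R^d$, define

$$
M_k(x,y)=\frac1{h^d}\sum_{\sigma\in\mathcal S}k\Big(\frac{x-\sigma y}{h}\Big),\qquad M=M_{K^d}.
$$

The mirror image density estimate and its clipped version are

$$
\tilde p(x)=\frac1n\sum_{i=1}^nM(x,X_i),\qquad \hat p(x)=\min\{\kappa_2,\max\{\kappa_1,\tilde p(x)\}\}.
$$

Define $\tilde q$ and $\hat q$ in the same way from the $Y_i$. The divergence estimate is $\hat D=D_\alpha(\hat p\|\hat q)$. This is the estimator of Singh and Póczos, whose three-part partitions of the coordinates index the maps $\sigma$.

## 5 Main Result

The error $\hat D-D$ is the sum of the fluctuation $\hat D-\mathbb E\hat D$ and the bias $\mathbb E\hat D-D$. Write

$$
\eta=h^\beta+h^{2\beta}+\frac1{nh^d},\qquad 
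\Lambda=\frac{\max\{\|\partial_1f\|_\infty,\|\partial_2f\|_\infty\}}{\min f},
$$

where the norms and the minimum are taken over $[\kappa_1,\kappa_2]^2$.

**Theorem.** *Under the density and kernel assumptions, the following hold for all $n\ge1$ and $h\in(0,1)$.*

*(a) (Variance bound.) For every $\varepsilon>0$,*

$$
\mathbb P\big(|\hat D-\mathbb E\hat D|>\varepsilon\big)\le2\exp\Big(-\frac{k_1\varepsilon^2n}{\|K\|_1^{2d}}\Big).
$$

*Here $k_1=(\alpha-1)^2/(4\Lambda^2)$ if $|K|$ is even, and $k_1$ is $4^{-d}$ times this value otherwise.*

*(b) (Bias bound.) If (B1) and (B2) hold, then*

$$
|\mathbb E\hat D-D|\le k_2\Big(h^\beta+h^{2\beta}+\frac1{nh^d}\Big),
$$

*where $k_2$ depends only on $\alpha,\beta,d,L,\kappa_1,\kappa_2,\delta$ and $K$.*

For even kernels, (a) recovers the constant of Singh and Póczos. Their identity for the mass of the mirrored kernel tacitly uses this symmetry.

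Integrating the tail in (a) gives $\operatorname{Var}\hat D\le2\|K\|_1^{2d}/(k_1n)$. With $h\asymp n^{-1/(d+\beta)}$, part (b) gives a bias of $O(n^{-\beta/(d+\beta)})$, and therefore

$$
\mathbb E(\hat D-D)^2=O\big(n^{-1}+n^{-2\beta/(d+\beta)}\big).
$$

## 6 Proof of Main Result

### 6.1 Lemmas

We state the lemmas for $p$; they apply equally to $q$.

Let $\phi:[-1,2]^d\to\mathcal X$ be the folding map, which acts on each coordinate by $t\mapsto\min\{|t|,2-t\}$. It is $1$-Lipschitz for $\|\cdot\|_1$, and $\phi(\sigma y)=y$ for $y\in\mathcal X$ and $\sigma\in\mathcal S$. The cubes $\sigma\mathcal X$ tile $[-1,2]^d$. So, for $x\in\mathcal X$, bounded $\psi$, and integrable $k$ supported in $[-1,1]^d$, substituting $\sigma y=x-hu$ in each term of $M_k$ gives

$$
\int M_k(x,y)\,\psi(y)\,dy=\int_{[-1,1]^d}k(u)\,\psi\big(\phi(x-hu)\big)\,du. \tag{1}
$$

**Lemma 1 (Mirrored Kernel).** *Let $K_*(u)=\max\{|K(u)|,|K(-u)|\}$. For all $x,y\in\mathcal X$:*

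1. $\int|M(v,y)|\,dv\le\|K_*\|_1^d$;
2. $\operatorname{Var}\tilde p(x)\le3^d\kappa_2\|K\|_2^{2d}/(nh^d)$;
3. $|\mathbb E\tilde p(x)-p(x)|\le Ch^\beta$.

*Proof.* For the first claim, $|M|\le M_{K_*^d}$, and $M_{K_*^d}$ is symmetric in its two arguments because $K_*$ is even. Apply (1) with $\psi=1$.

For the second, assume $\|K\|_2<\infty$. Cauchy–Schwarz gives $M^2\le3^dh^{-d}M_{(K^d)^2}$. Apply (1) with $\psi=p\le\kappa_2$, and use $\operatorname{Var}\tilde p(x)\le\mathbb EM(x,X_1)^2/n$.

For the third, let $z=x$ if $\operatorname{dist}(x,\partial\mathcal X)>h$. Otherwise let $z$ be a boundary point nearest to $x$. Write $p=P+R$, where $P$ is the Taylor polynomial of $p$ of degree $\ell$ at $z$. For $y\in\mathcal X$, Taylor's theorem gives a point $\xi$ between $z$ and $y$ with

$$
|R(y)|=\Big|\sum_{|i|=\ell}\frac{D^ip(\xi)-D^ip(z)}{i!}(y-z)^i\Big|\le L\|y-z\|_1^\beta. \tag{2}
$$

The key point is that

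$$
P(\phi(x-hu))=P(x-hu)\qquad\text{for all }u\in[-1,1]^d.
$$

In the first case this holds because $x-hu\in\mathcal X$, where $\phi$ is the identity. In the second it holds because $P$ is constant.

The moment conditions on $K$ give $\int_{[-1,1]^d}K^d(u)P(x-hu)\,du=P(x)$. Hence, by (1),

$$
\mathbb E\tilde p(x)-p(x)=\int_{[-1,1]^d}K^d(u)\,R\big(\phi(x-hu)\big)\,du-R(x).
$$

Since $\|x-z\|_1\le h$ and $\phi(z)=z$, both $x$ and $\phi(x-hu)$ lie within $\|\cdot\|_1$-distance $(d+1)h$ of $z$. By (2), the right side is at most $(\|K\|_1^d+1)L(d+1)^\beta h^\beta$ in absolute value. ∎

**Lemma 2 (Clipping).** *Assume (B1) and (B2), and let $g\in C^2[\kappa_1,\kappa_2]$. For all $x\in\mathcal X$,*

$$
|\mathbb Eg(\hat p(x))-g(p(x))|\le C\,(\|g'\|_\infty+\|g''\|_\infty)\,\eta.
$$

*Proof.* Drop $x$ from the notation and put $\Delta=\tilde p-p$. The value $\hat p$ lies between $p$ and $\tilde p$, and it differs from $\tilde p$ only if $|\Delta|>\delta$. Thus

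$$
|\hat p-p|\le|\Delta|,\qquad|\hat p-\tilde p|\le\Delta^2/\delta.
$$

Taylor's theorem now gives

$$
|g(\hat p)-g(p)-g'(p)\Delta|\le\Big(\frac{\|g''\|_\infty}2+\frac{\|g'\|_\infty}\delta\Big)\Delta^2.
$$

Take expectations. By Lemma 1, $|\mathbb E\Delta|\le Ch^\beta$ and $\mathbb E\Delta^2\le C(h^{2\beta}+1/(nh^d))$. ∎

### 6.2 Bias Bound

Let $\mu$ be the probability measure on $\mathcal X$ with density proportional to $p^\alpha q^{1-\alpha}$, and put

$$
W=\alpha\log\frac{\hat p}p+(1-\alpha)\log\frac{\hat q}q.
$$

Then $W$ is bounded and $(\alpha-1)(\hat D-D)=\log\int e^W\,d\mu$. Applying Jensen's inequality once to $\mu$ and once to $\mathbb E$ gives

$$
\int\mathbb EW\,d\mu\ \le\ (\alpha-1)(\mathbb E\hat D-D)\ \le\ \log\int\mathbb Ee^W\,d\mu.
$$

Lemma 2 with $g=\log$ shows that $\mathbb EW\ge-C\eta$ at every point. Independence of the two samples, and Lemma 2 with $g(t)=t^\alpha$ and $g(t)=t^{1-\alpha}$, show that at every point

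$$
\mathbb Ee^W=\frac{\mathbb E[\hat p^{\,\alpha}]}{p^\alpha}\cdot\frac{\mathbb E[\hat q^{\,1-\alpha}]}{q^{1-\alpha}}\le(1+C\eta)^2\le e^{2C\eta}.
$$

Hence $|\mathbb E\hat D-D|\le C\eta$, which is (b). ∎

### 6.3 Variance Bound

We use the inequality of McDiarmid (1989). It states that if $F$ is a function of $N$ independent random variables, and changing any one of them changes $F$ by at most $c$, then

$$
\mathbb P(|F-\mathbb EF|>\varepsilon)\le2\exp\big(-2\varepsilon^2/(Nc^2)\big).
$$

Change one $X_i$, and mark the new estimates with a prime. The integral inside the logarithm is always at least $\min f$, and clipping is $1$-Lipschitz. By the mean value theorem and the first claim of Lemma 1,

$$
|\alpha-1|\,|\hat D-\hat D'|\le\Lambda\int|\hat p-\hat p'|\le\Lambda\int|\tilde p-\tilde p'|\le\frac{2\Lambda\|K_*\|_1^d}n.
$$

The same bound holds when one $Y_i$ is changed. Apply McDiarmid's inequality with $N=2n$. Since $\|K_*\|_1\le2\|K\|_1$ always, and $\|K_*\|_1=\|K\|_1$ when $|K|$ is even, this proves (a). ∎

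## 7 Examples

We now show that (b) fails if either added condition is removed. Both examples satisfy all the original assumptions, with

$$
d=\beta=1,\qquad\alpha=\tfrac12,\qquad p=q,\qquad h=n^{-1/2}.
$$

Thus $D=0$ and $\eta\le3n^{-1/2}$. Since $-\log t\ge1-t$,

$$
\hat D\ge2-2\int\sqrt{\hat p\hat q}. \tag{3}
$$

**Failure without (B2).** Take

$$
p(x)=\min\{\tfrac32,\max\{\tfrac12,3x-\tfrac12\}\},\qquad K=\tfrac12\mathbf 1_{[-1,1]},\qquad(\kappa_1,\kappa_2)=(\tfrac14,\tfrac32).
$$

By (3) and $2\sqrt{\hat p\hat q}\le\hat p+\hat q$, we have $\mathbb E\hat D\ge2\int\mathbb E(p-\hat p)$. Moreover,

$$
p-\hat p=(p-\tilde p)-(\tfrac14-\tilde p)_++(\tilde p-\tfrac32)_+.
$$

Because $p\ge\frac12$, we have $(\frac14-\tilde p)_+\le4(\tilde p-p)^2$. By Lemma 1, the first two terms therefore have expectation $O(n^{-1/2})$, uniformly in $x$.

The last term is nonnegative. For $x\in[\frac34,\frac78]$ and $h\le\frac1{12}$, it equals $(B-3nh)_+/(2nh)$, where $B$ is binomial with parameters $n$ and $3h$. By the central limit theorem, its expectation is at least a positive constant times $(nh)^{-1/2}=n^{-1/4}$ for large $n$.

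Hence $\mathbb E\hat D-D\ge cn^{-1/4}$ for some $c>0$ and all large $n$, and this is not $O(\eta)$.

*Remark.* Under (B1) alone, one still has

$$
|\mathbb E\hat D-D|\le C\big(h^\beta+(nh^d)^{-1/2}\big).
$$

To see this, replace Lemma 2 by the bound $\mathbb E|g(\hat p)-g(p)|\le\|g'\|_\infty(\mathbb E\Delta^2)^{1/2}$ in Section 6.2. The example attains this order.

**Failure without (B1).** Take

$$
p\equiv1,\qquad K(u)=\tfrac18|u|^{-3/4}\ \ (0<|u|\le1),\qquad(\kappa_1,\kappa_2)=(\tfrac14,4),
$$

so that (B2) holds. Let $n\ge4$ and $m=nh=n^{1/2}$. Here $\tilde p\ge0$, and $\mathbb E\tilde p=1$ by (1). Checking the ranges $\tilde p<\frac14$, $\frac14\le\tilde p\le4$ and $\tilde p>4$ gives

$$
\sqrt{\hat p}\le\tfrac12(1+\tilde p)-\tfrac12(\tilde p-4)_+.
$$

The function $t\mapsto(t-4)_+$ is superadditive on $[0,\infty)$, and at least one of $[x-h,x]$ and $[x,x+h]$ lies in $[0,1]$. Keeping only the unreflected kernel terms, we get

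$$
\mathbb E(\tilde p(x)-4)_+\ge\int_0^1(K(u)-4m)_+\,du\ge4m\,(64m)^{-4/3}=\frac{m^{-1/3}}{64},
$$

where the second inequality uses $K\ge8m$ on $(0,(64m)^{-4/3}]$.

Thus $\mathbb E\sqrt{\hat p(x)}\le1-n^{-1/6}/128$ for every $x$, and the same holds for $\hat q$. By (3) and independence, $\mathbb E\hat D-D\ge n^{-1/6}/64$, which again is not $O(\eta)$.

## 8 Conclusion

The theorem of Singh and Póczos follows from one change of variables, Taylor's theorem, and the inequalities of Jensen and McDiarmid. Its concentration inequality holds under the original assumptions. Its bias bound holds for the whole original class of densities, provided that the kernel is square-integrable and the clipping levels leave a margin. Without either proviso, that bound can fail.
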